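# Recurrent Submodular Welfare in Every Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Recurrent Submodular Welfare, introduced by Papadigenopoulos and Caramanis, each round earns a monotone submodular reward from the elements it uses, and a used element is then blocked for a fixed delay. Their interleaved schedule earns a $(1-\frac1e)$-fraction of the optimum on average, but it may leave some rounds with nothing. We ask how much can be promised to every single round. We give an efficient algorithm under which every round earns a $(1-\frac1e-\epsilon)$-fraction of the optimal average reward, minus the value of $O(\frac1\epsilon\log\frac1\epsilon)$ elements. This loss does not depend on the number of elements, the delays or the horizon. Against the best worst-round reward for delays $c$ times longer, we obtain the ratio $1-e^{-(1-o(1))c}$ with no additive loss. Both the constant $1-\frac1e$ and the exponent $c$ are optimal in the value oracle model. The two results come from one rounding method, which applies to arbitrary monotone utilities. For matroids, we show that a full basis can be played in every round once the natural fractional condition holds with a slack factor of $4$, or of $1+o(1)$ when the delays are long.

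## 1 Introduction

Many resources can be reused only after a rest. Papadigenopoulos and Caramanis [PC21] model this by *Recurrent Submodular Welfare* (RSW). There is a universe $\mathcal A$ of $k$ elements with positive integer delays $\mathbf d=(d_i)_{i\in\mathcal A}$, and a monotone submodular function $f$ with $f(\emptyset)=0$. A schedule $A_1,A_2,\dots\subseteq\mathcal A$ is *feasible* if any two uses of each element $i$ are at least $d_i$ rounds apart. The objective is $\sum_t f(A_t)$.

Their algorithm uses each element periodically from an independent random offset, and it is asymptotically a $(1-\frac1e)$-approximation in expectation. When $f$ is the weighted rank function of a matroid, RSW is the planning problem for *Matroid Blocking Bandits* (MBB).

One application in [PC21] is the rental of goods to a sequence of customers with the same utility. Each customer sees only one round, so a good average tells her little. Likewise, a field monitored by sensors that need recharging should be well covered at all times. This leads us to the following problem.

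**Problem 1.1 (Recurrent Submodular Max-Min).** Given an RSW instance with a value oracle for $f$, find an infinite feasible schedule that maximizes $\min_t f(A_t)$.

We write $\mathrm{MIN}(\mathbf d)$ for the optimum of this problem. Let $\mathrm{OPT}(T)$ be the best total reward in $T$ rounds. The limit $\mathrm{AVG}(\mathbf d)=\lim_T \mathrm{OPT}(T)/T$ exists by subadditivity, and $\mathrm{MIN}(\mathbf d)\le \mathrm{AVG}(\mathbf d)$. Our main question is whether the reward that interleaved scheduling collects on average can be delivered in every round.

For matroids the question also has an exact form.

**Problem 1.2 (Recurrent Basis Scheduling).** Given a matroid $\mathcal M$ on $\mathcal A$ and delays $\mathbf d$, find a feasible schedule in which every $A_t$ is a basis of $\mathcal M$.

### 1.1 Related Work

Blocking bandits were introduced by Basu et al. [BSSS19] and extended to combinatorial constraints in [PC21, APB+21]. Interleaving goes back to Kleinberg and Immorlica [KI18]. These works all study cumulative reward. To our knowledge, Problems 1.1 and 1.2 have been considered only in special cases.

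For goods that are used once, the closest result is due to Chekuri, Kulkarni, Mehta and Vondrák [CKMV25]. They round a fractional allocation so that each submodular agent keeps her multilinear value up to one good. Their additive loss is smaller than ours, but their theorem does not address blocking. If each window of $d_i$ rounds is treated as a separate good, uses in adjacent windows may be only one round apart. With equal delays, asking for the full value $f(\mathcal A)$ in every round gives domatic partition [FHKS02] and the packing of polymatroid bases [CCV09], for which logarithmic guarantees are known.

The rank-one case of Problem 1.2 is *pinwheel covering*. There, the condition $\sum_i 1/d_i\ge 1.264\ldots$ is sufficient and the constant is tight [KK26, Mis26]. Deciding feasibility is NP-hard [KM26].

Mendoza-Cadena et al. [MMNS26] use matroid intersection over time to construct matroid schedules of low discrepancy; see also [AMP26]. Their schedules bound the gaps between uses from above, whereas blocking bounds them from below. Our Lemma 4.1 adapts their use of matroid intersection. For upper bounds on gaps in rank one with long periods, see Fetik [Fet26].

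We borrow two further ideas. Applying the local lemma at successively finer scales comes from packet routing [LMR94], and an iterated local lemma was used for max-min allocation by Feige [Fei08]. Our Lemma 4.2 combines the iterative refinement of Linhares et al. [LOSZ20] with the counting argument of Beck and Fiala [BF81].

### 1.2 Our Contributions

Let $v=\max_i f(\{i\})$ and $\mathbf d^{-1}=(1/d_i)_{i\in\mathcal A}$. Our first result answers the main question up to a constant number of elements.

**Theorem 1.3.** *For $\epsilon\in(0,\frac12]$, a randomized algorithm running in time $\mathrm{poly}(k,1/\epsilon)$ outputs, with high probability, a feasible periodic schedule such that in every round $t$,*
$$f(A_t)\ \ge\ \Big(1-\frac1e-\epsilon\Big)\mathrm{AVG}(\mathbf d)-O\Big(\frac1\epsilon\log\frac1\epsilon\Big)\,v .$$

The schedule is periodic, so the horizon need not be known. The rounding behind it needs neither submodularity nor identical customers.

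**Theorem 1.4.** *Let $f_1,\dots,f_T$ be set functions with $f_t(\emptyset)=0$ and all marginal values in $[0,1]$. Let $F_t$ be the multilinear extension of $f_t$. For $\epsilon\in(0,\frac12]$, there is a feasible schedule with*
$$f_t(A_t)\ \ge\ F_t\big((1-\epsilon)\mathbf d^{-1}\big)-O\Big(\frac1\epsilon\log\frac1\epsilon\Big)\qquad\text{for all }t\in[T].$$
*It can be found with high probability in time $\mathrm{poly}(k,T,1/\epsilon)$.*

For comparison, $F_t(\mathbf d^{-1})$ is exactly the expected reward of round $t$ under interleaved scheduling. In this generality, our additive term is optimal up to the logarithm (Remark 3.10).

When single elements are valuable, an additive loss may be unacceptable. We can remove it by comparing against a slower system.

**Theorem 1.5.** *For every integer $c\ge2$, a randomized algorithm running in time $\mathrm{poly}(k,e^c)$ outputs, with high probability, a periodic schedule that is feasible for $\mathbf d$ and satisfies, in every round,*
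$$f(A_t)\ \ge\ \Big(1-e^{-c+O(c^{2/3}\log c)}\Big)\,\mathrm{MIN}(c\,\mathbf d).$$

If $f$ takes values in $\{0,\dots,n\}$, then $c=(1+o(1))\ln n$ suffices to match $\mathrm{MIN}(c\,\mathbf d)$ exactly. This extends the logarithmic guarantees for equal delays to arbitrary delays. Theorem 3.11 shows that no ratio above $1-e^{-c}$ is achievable with subexponentially many queries, even when $v\to0$. Hence the constant in Theorem 1.3 and the leading exponent in Theorem 1.5 are optimal.

For matroids, no logarithm is needed. Assume $\mathrm{rk}(\mathcal A)\ge1$, and define the *density* of an instance by
$$\rho=\min_{S:\ \mathrm{rk}(S)<\mathrm{rk}(\mathcal A)}\ \frac{\sum_{i\notin S}1/d_i}{\mathrm{rk}(\mathcal A)-\mathrm{rk}(S)} .$$
Every basis has at least $\mathrm{rk}(\mathcal A)-\mathrm{rk}(S)$ elements outside $S$. Thus $\rho\ge1$ is necessary in Problem 1.2.

**Theorem 1.6.** *Let $d_{\min}=\min_i d_i$. If $\rho\ge\min\{4,\ 1+40\,d_{\min}^{-1/3}\}$, then some infinite feasible schedule plays a basis of $\mathcal M$ in every round.*

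Finally, Theorem 4.3 extends Theorem 1.3 to MBB with unknown rewards, after a learning phase whose length does not depend on the horizon. Proofs not given in the main text appear in the Appendix.

## 2 Preliminaries on Matroids and Submodular Functions

**The multilinear extension.** For $\mathbf x\in[0,1]^k$, let $F(\mathbf x)=\mathbb E f(R)$, where $R$ contains each $i$ independently with probability $x_i$. The function $F$ is affine in each coordinate, and $\partial_iF(\mathbf x)=\mathbb E[f(R+i)-f(R-i)]$. We use the following scaled form of the correlation gap [CCPV07]. The case $\theta=c=1$ is the asymptotic guarantee of [PC21].

**Lemma 2.1.** *For $\theta\in[0,1]$ and every integer $c\ge1$, we have $F(\theta\,\mathbf d^{-1})\ge(1-e^{-\theta c})\,\mathrm{AVG}(c\,\mathbf d)$.*

**Spanning vectors.** Let $\mathcal N$ be a matroid on $E$. A vector $\mathbf y\in\mathbb R_{\ge0}^E$ is *$\sigma$-spanning* in $\mathcal N$ if
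$$\mathbf y(E\setminus S)\ \ge\ \sigma\big(\mathrm{rk}(E)-\mathrm{rk}(S)\big)\qquad\text{for all }S\subseteq E. \tag{1}$$
In particular, $\mathbf d^{-1}$ is $\rho$-spanning in $\mathcal M$. We use three classical facts [Sch03].

- **(M1)** A vector is $\sigma$-spanning if and only if it dominates $\sigma\mathbf b$ for some convex combination $\mathbf b$ of indicator vectors of bases.
- **(M2)** The unions of $m$ independent sets form a matroid $\mathcal N^m$, whose rank function is $S\mapsto\min_{S'\subseteq S}\big(|S\setminus S'|+m\,\mathrm{rk}(S')\big)$.
- **(M3)** A non-negative vector that satisfies $\mathbf z(S)\le\mathrm{rk}(S)$ for all $S$ in each of two matroids is a convex combination of their common independent sets.

**Lemma 2.2.** *Let $S\subseteq E$. If $\mathbf y|_S$ is $\sigma$-spanning in $\mathcal N|S$ and $\mathbf y|_{E\setminus S}$ is $\sigma$-spanning in $\mathcal N/S$, then $\mathbf y$ is $\sigma$-spanning in $\mathcal N$. The converse holds when (1) is tight for $S$.*

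**The local lemma.** We use its symmetric, constructive form.

**Theorem 2.3 (Moser and Tardos [MT10]).** *Consider $n$ events, each determined by some of finitely many independent variables, and let $\Delta\ge2$. Suppose each event has probability at most $1/(e\Delta)$ and shares variables with at most $\Delta-1$ others. Repeatedly resample the variables of an event that holds. Then no event holds after at most $n$ resamplings in expectation.*

Throughout, "with high probability" means that any failure probability $\delta$ can be reached at a cost polynomial in $\log(1/\delta)$.

## 3 Recurrent Submodular Max-Min

Two examples explain the form of our results.

**Remark 3.1.** Take $f(S)=|S|$ and $k=\mu d$ elements of delay $d$, so that $\mathrm{MIN}(\mathbf d)=\mu$. Interleaved scheduling assigns each element to an independent uniform residue modulo $d$. For $\mu=\lfloor\frac12\ln d\rfloor$, the coupon collector bound shows that some residue is empty with probability $1-o(1)$. The worst round therefore loses $\Omega(\log k)$ elements.

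**Remark 3.2.** A single element of delay $2$ has $\mathrm{AVG}=v/2$ and $\mathrm{MIN}=0$, so Theorem 1.3 needs an additive term. For $f(S)=\min\{|S|,1\}$, deciding whether $\mathrm{MIN}(\mathbf d)>0$ is pinwheel covering. Hence it is NP-hard to estimate $\mathrm{MIN}(\mathbf d)$ within any factor [KM26].

Our algorithm protects one potential function for each round.

**Definition 3.3.** A function $\Phi:[0,1]^k\to\mathbb R$ is *admissible* if, in each coordinate separately, it is non-decreasing, convex and $1$-Lipschitz.

Informally, each element $i$ first receives short time intervals, of length about $\epsilon d_i$. They are spaced so that any choice of one round from each interval is feasible. We then halve the intervals until each is a single round.

An interval of length $w$ gives weight $1/w$ to each of its rounds, so decisions about long intervals change each potential very little. The intervals follow a periodic pattern that restarts at random, so each decision affects only nearby rounds. Together, these two properties make the losses summable over all scales.

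**Parameters.** Let $\eta=1/\lceil 8/\epsilon\rceil$ and $L=1+\lfloor\log_2k\rfloor$. Let $P\ge2k/\eta^2$ be a power of two. Rounds are taken modulo $P$, and round $t$ has an admissible potential $\Phi_t$. The *cells of level $\ell$* are the aligned intervals of $2^\ell$ rounds.

Elements with $d_i>k$ are never used, and their coordinates are $0$ in all vectors constructed below. For every other element, set
$$\ell_i=\max\{0,\lfloor\log_2(\eta d_i)\rfloor\},\qquad w_i=2^{\ell_i},\qquad p_i=\Big\lceil\frac{d_i+w_i-1}{w_i}\Big\rceil .$$
Since $w_i-1\le\eta d_i<2w_i$, we have
$$(p_i-1)w_i+1\ge d_i,\qquad p_iw_i\le(1+2\eta)d_i,\qquad p_i\le 3/\eta. \tag{2}$$

The *restart pattern* of $i$ marks each cell of level $\ell_i$ independently with probability $\eta/p_i$. Cell $n$ is *open* for $i$ if the last marked cell at or before $n$ is $n-jp_i$ for some $j\in\{1,\dots,\eta^{-2}\}$. Let $x_i$ be the probability that a given cell is open, divided by $w_i$.

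Finally, for $\ell\ge0$ set
$$\delta_\ell=\eta\,2^{-\ell/2},\qquad \beta_\ell=\prod_{0\le j<\ell}(1-\delta_j),\qquad \Delta_\ell=7\eta^{-3}2^\ell,\qquad u_\ell=\frac{\ln(e\Delta_\ell)}{\eta\,2^{\ell/2}} .$$

**Algorithm 3.4 (INTERLEAVED-HALVING).** Set $\mathbf y^L_t=\mathbf x$ for all $t$. For $\ell=L-1,\dots,0$, perform the following stage.

1. For each $i$ with $\ell_i=\ell$, draw its restart pattern.
2. For each $i$ with $\ell_i>\ell$, replace each of its open cells by one of the two halves, chosen by an independent fair coin.
3. Define $\mathbf y^\ell_t$ as follows. If $\ell_i<\ell$, its $i$-th coordinate is $x_i$. Otherwise, the coordinate is $2^{-\ell}$ if $t$ lies in an open cell of $i$, and $0$ if not.
4. Call round $t$ *bad* if $\Phi_t(\beta_\ell\mathbf y^\ell_t)<\Phi_t(\beta_{\ell+1}\mathbf y^{\ell+1}_t)-u_\ell$. While some round $t$ is bad, resample the marks and coins of this stage that determine $\mathbf y^\ell_t$.

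At the end, let $A_t$ be the set of elements for which $\{t\}$ is open, and repeat this schedule with period $P$.

### 3.1 Correctness and approximation guarantee

We first record two properties of the restart pattern.

**Fact 3.5.** *For every outcome of the marks and coins, the schedule is feasible.*

**Fact 3.6.** *If $d_i\le k$, then $x_i\ge(1-4\eta)/d_i$.*

The next lemma is an exponential moment bound. Its reference point is a slightly reduced mean, which is why the tail does not depend on the dimension.

**Lemma 3.7.** *Let $\Phi$ be admissible and $s\in(0,1]$. Let $\mathbf Y\in[0,1]^k$ have independent coordinates, each of which is constant or takes values in $[0,s]$. Then for $\delta\in(0,1)$ and $u>0$,*
$$\mathbb P\Big(\Phi(\mathbf Y)<\Phi\big((1-\delta)\,\mathbb E\mathbf Y\big)-u\Big)\le e^{-\delta u/s}.$$

We can now prove the statement from which Theorems 1.3–1.5 follow.

**Lemma 3.8.** *Each stage of Algorithm 3.4 makes at most $P$ resamplings in expectation. The output satisfies, for every $t$,*
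$$\Phi_t(\mathbf 1_{A_t})\ \ge\ \Phi_t\big((1-\epsilon)\mathbf d^{-1}\big)-O\Big(\frac1\epsilon\log\frac1\epsilon\Big).$$

*Proof.* Fix a stage $\ell$ and the outcome of all earlier stages. Before any resampling, the coordinates of $\mathbf y^\ell_t$ are independent. Each is constant or lies in $[0,2^{-\ell}]$, and $\mathbb E\,\mathbf y^\ell_t=\mathbf y^{\ell+1}_t$.

Apply Lemma 3.7 with $\mathbf Y=\beta_\ell\mathbf y^\ell_t$, $s=2^{-\ell}$ and $\delta=\delta_\ell$. This gives
$$\mathbb P(t\text{ is bad})\le \exp(-\eta\,2^{\ell/2}u_\ell)=\frac1{e\Delta_\ell}.$$

Suppose $t$ lies in cell $n$ of level $\ell$. Whether $t$ is bad depends only on the coins of the parent of cell $n$, and on the marks of cell $n$ and the cells just before it. By (2), at most $\max_i\eta^{-2}p_i\le3\eta^{-3}$ preceding cells matter. Two rounds therefore share a variable only if their cells are within cyclic distance $3\eta^{-3}$.

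Counting $t$ itself, there are at most $(6\eta^{-3}+1)2^\ell\le\Delta_\ell$ such rounds. Theorem 2.3 gives the first claim.

No round is bad at the end of a stage. Since $\beta_0=1$ and $\mathbf y^0_t=\mathbf 1_{A_t}$, summing over the stages gives
$$\Phi_t(\mathbf 1_{A_t})\ge\Phi_t(\beta_L\mathbf x)-\sum_{\ell\ge0}u_\ell .$$
The total loss is
$$\sum_{\ell\ge0}u_\ell=\frac1\eta\sum_{\ell\ge0}\frac{\ln(7e\eta^{-3})+\ell\ln2}{2^{\ell/2}}=O\Big(\frac1\epsilon\log\frac1\epsilon\Big).$$

Moreover, $\beta_L\ge1-\sum_\ell\delta_\ell\ge1-4\eta$. By Fact 3.6, $\beta_Lx_i\ge(1-8\eta)/d_i\ge(1-\epsilon)/d_i$ whenever $d_i\le k$. The other coordinates of $\mathbf d^{-1}$ sum to at most $1$. Monotonicity and the Lipschitz property now give $\Phi_t(\beta_L\mathbf x)\ge\Phi_t((1-\epsilon)\mathbf d^{-1})-1$. ∎

Our potentials can only be evaluated by sampling. This costs a constant factor in the additive term.

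**Lemma 3.9.** *Suppose the admissible potentials have the form $\Phi_t(\mathbf y)=\varphi(G_t(\theta\mathbf y))$. Here $\theta\in(0,1]$, the map $\varphi$ is efficiently computable and $K$-Lipschitz on $[0,1]$, and $G_t$ is the multilinear extension of a $[0,1]$-valued function $g_t$ given by an oracle. Then a schedule satisfying the bound of Lemma 3.8 can be found with high probability in time $\mathrm{poly}(k,1/\epsilon,P,K)$.*

*Proof of Theorem 1.4.* Choose the least allowed $P\ge T$, and set $f_t=0$ in the extra rounds. Each $F_t$ is affine in every coordinate with slope in $[0,1]$, so it is admissible. Apply Lemmas 3.8 and 3.9 with $g_t=f_t/k$, $\theta=1$ and $\varphi(a)=ka$. ∎

*Proof of Theorem 1.3.* We may assume $v>0$. Take the least allowed $P$ and use $f_t=f/v$ in all $P$ rounds, as above. By Lemma 2.1,
$$F\big((1-\epsilon)\mathbf d^{-1}\big)\ge\big(1-e^{-(1-\epsilon)}\big)\mathrm{AVG}(\mathbf d)\ge\Big(1-\frac1e-\epsilon\Big)\mathrm{AVG}(\mathbf d).$$
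The theorem follows. ∎

To remove the additive term, we protect the logarithm of the shortfall from a target value.

*Proof of Theorem 1.5.* Assume $c\ge8$, since otherwise the bound is vacuous for a suitable hidden constant. Set $\epsilon=c^{-1/3}$.

Suppose first that we know a target $\lambda$ with $0<\lambda\le\mathrm{MIN}(c\,\mathbf d)$. The function $g=\min\{f/\lambda,1\}$ is monotone submodular, and its optimal average reward for delays $c\,\mathbf d$ is $1$. Let $G$ be its multilinear extension, let $H=1-G$, and define
$$\Phi(\mathbf y)=-\epsilon\,\ln\Big(H\big((1-\epsilon)\mathbf y\big)+e^{-c}\Big).$$

We check that $\Phi$ is admissible. In each coordinate, the argument of the logarithm is positive, affine and non-increasing. Thus $\Phi$ is non-decreasing and convex in that coordinate.

For the Lipschitz bound, let $\mathbf z=(1-\epsilon)\mathbf y$. Write $H(\mathbf z)=(1-z_i)H_0+z_iH_1$, where $H_0\ge H_1\ge0$ do not depend on $z_i$. Since $1-z_i\ge\epsilon$, we have $|\partial_iH(\mathbf z)|\le H_0\le H(\mathbf z)/\epsilon$. Hence $\partial_i\Phi\le1$.

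Lemma 2.1, applied to $g$, gives $H((1-\epsilon)^2\mathbf d^{-1})\le e^{-(1-2\epsilon)c}$. Run the algorithm with $\Phi_t=\Phi$ for all $t$. By Lemma 3.8,
$$1-g(A_t)\le H\big((1-\epsilon)\mathbf 1_{A_t}\big)\le e^{-\Phi(\mathbf 1_{A_t})/\epsilon}\le 2\exp\Big(-c+2\epsilon c+O\big(\epsilon^{-2}\log\tfrac1\epsilon\big)\Big).$$
The right side is $e^{-c+O(c^{2/3}\log c)}$. Lemma 3.9 applies with $K=e^c$.

It remains to find $\lambda$. If $\mathrm{MIN}(c\,\mathbf d)>0$, it equals $f(S)$ for some $S$. By submodularity, it lies between $f(\{i\})$ and $kf(\{i\})$ for some $i$. We try all targets $f(\{i\})(1+e^{-c})^j$ in these ranges and keep the schedule with the best worst round. One valid target is within a factor $1+e^{-c}$ of the optimum, and the error term absorbs this factor. ∎

### 3.2 Tightness of the guarantees

**Remark 3.10.** The additive term in Theorem 1.4 must be $\Omega(1/\epsilon)$. Take $2n$ elements of delay $2$, and let $f_1(S)=f_2(S)=\max\{|S|-n,0\}$. The sets $A_1$ and $A_2$ are disjoint, so one of them earns $0$. On the other hand,
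$$F_t\big((1-\epsilon)\mathbf d^{-1}\big)\ge F_t(\mathbf d^{-1})-\epsilon n=\frac n2\binom{2n}{n}4^{-n}-\epsilon n\ge\frac{\sqrt n}4-\epsilon n.$$
For $\epsilon\le\frac18$ and $n=\lfloor 1/(64\epsilon^2)\rfloor$, this is $\Omega(1/\epsilon)$. These functions are monotone but not submodular.

The multiplicative factors are optimal by a hidden-partition argument in the style of [NW78, MSV08].

**Theorem 3.11.** *Fix an integer $c\ge1$ and $\delta\in(0,1)$. For arbitrarily large $k$, there is a distribution over RSW instances with $v=O(1/k)$ and $\mathrm{MIN}(c\,\mathbf d)=\mathrm{AVG}(c\,\mathbf d)=1-\delta$ that has the following property. Any algorithm that makes $e^{o(k)}$ value queries and outputs a schedule feasible for $\mathbf d$ has, with probability $1-o(1)$, a round of reward at most $1-e^{-c}$.*

## 4 Matroid Blocking in Every Round

### 4.1 The full-information setting

To play an entire basis, we must preserve all the inequalities (1) at once. We do this with two polyhedral rounding lemmas in place of random halving. The first one loses nothing.

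**Lemma 4.1.** *Let $m$ be a positive integer, and let $\mathbf y_1,\dots,\mathbf y_T$ be $m$-spanning in $\mathcal M$. Suppose $\mathcal A\times[T]$ is partitioned into sets, called tickets, each of total $y$-weight at most $1$. Then there are sets $G_t\subseteq\mathrm{supp}(\mathbf y_t)$, each a disjoint union of $m$ bases, such that $\{(i,t):i\in G_t\}$ meets every ticket at most once.*

The second lemma makes decisions that affect several parts of the schedule at the same time. Consider finitely many *decisions* $q$, each with finitely many *options* $o$. A *fractional choice* $\mathbf z$ gives each decision a probability distribution over its options. For each $C$ in a finite index set, let
$$\mathbf y_C(\mathbf z)=\mathbf b_C+\sum_{q,o}z_{q,o}\,\mathbf a_{q,o,C}\ \in\mathbb R^{\mathcal A}.$$
We assume that these vectors are non-negative for every fractional choice.

**Lemma 4.2.** *Suppose that $\sum_C\|\mathbf a_{q,o,C}\|_1\le\gamma$ for all $q,o$, and let $\sigma\ge2\gamma$. If some fractional choice makes every $\mathbf y_C$ $\sigma$-spanning in $\mathcal M$, then some integral choice makes every $\mathbf y_C$ $(\sigma-2\gamma)$-spanning in $\mathcal M$.*

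*Proof of Theorem 1.6.* By König's lemma, it suffices to construct a schedule for each finite horizon $T$.

**Case 1: $\rho\ge4$.** The vectors $\mathbf y_t=\mathbf d^{-1}/2$ are $2$-spanning. For each $i$, cut time into windows of $2d_i$ rounds, and let each window define a ticket of $i$. Lemma 4.1 gives sets $G_t$, each a disjoint union of two bases, that use each element at most once per window.

Say that two uses of $i$ *conflict* if they are fewer than $d_i$ rounds apart. Each use is in at most one conflict. Otherwise, three uses would lie within $2d_i-1$ consecutive rounds, and these rounds meet at most two windows.

Now make each conflicting pair a ticket, and make every other pair $(i,t)$ a ticket by itself. The vectors $\frac12\mathbf 1_{G_t}$ are $1$-spanning, and each new ticket has weight at most $1$. A second application of Lemma 4.1 gives bases $A_t\subseteq G_t$ with no conflicts.

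**Case 2: $4>\rho\ge1+40\,d_{\min}^{-1/3}$.** Let *class $j$* consist of the elements with $8^j\le d_i<8^{j+1}$. For this class, write $w=4^j$, $B=2^j$ and $p_i=\lceil d_i/w\rceil+1$. Starting from round $1$, cut time into *cells* of $w$ rounds. For element $i$, join the cells into *segments* of $p_i$ cells, and join the segments into *groups* of $B$ segments. We consider only the groups that meet $[T]$.

Initially, give $i$ the following weight in every round:
$$y_{i,t}=\frac{1-1/B}{p_iw}\ \ge\ \frac{1-1/B}{(1+2/B)\,d_i}\ \ge\ \frac{1-3/B}{d_i}.$$
Let $j_0$ be the smallest non-empty class, and let $\theta=2^{-j_0}\le2d_{\min}^{-1/3}$. Then every $\mathbf y_t$ is $\rho(1-3\theta)$-spanning.

We process the classes in decreasing order of $j$. When we reach class $j$, the weights of larger classes are constant on their own cells, and the other weights are constant in time. Thus $\mathbf y_t$ is constant on each cell of class $j$. We apply Lemma 4.2 twice, with $C$ ranging over the cells of class $j$ that meet $[T]$.

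1. *Choose where to rest.* For each $i$ in the class and each of its groups, choose one segment to be a *rest*. The weight of $i$ becomes $0$ there and $1/(p_iw)$ in the other segments. The uniform fractional choice reproduces the current weights. An option subtracts $1/(p_iw)$ in at most $p_i$ cells, so we may take $\gamma=1/w$.

2. *Choose offsets.* Consider a maximal run of segments of $i$ without a rest. It has at most $2B-2$ segments. Choose one offset $o\in[p_i]$ for the run, and *open* the $o$-th cell of each of its segments. The weight of $i$ becomes $1/w$ in open cells and $0$ elsewhere. Again, the uniform fractional choice reproduces the current weights, and we may take $\gamma=(2B-2)/w$.

Class $j$ therefore lowers the spanning parameter by at most $4B/w=4\cdot2^{-j}$. At every step, and in particular at the end, the parameter is at least
$$\rho(1-3\theta)-8\theta\ \ge\ \rho-20\theta\ \ge\ 1.$$

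Let each open cell of each element define a ticket, which has weight at most $1$. All other pairs $(i,t)$ have weight $0$ and form singleton tickets. Lemma 4.1 gives a basis in every round, using each element only in its open cells and at most once in each.

The indices of two open cells of $i$ differ by at least $p_i$. Indeed, the offset is constant within a run, and different runs are separated by a rest. Any two uses of $i$ are therefore more than $(p_i-1)w\ge d_i$ rounds apart. ∎

### 4.2 The bandit setting

In MBB, arm $i$ has i.i.d. rewards in $[0,1]$ with unknown mean $\mu_i$. Each round plays an independent set of a matroid of rank $r$ and observes the rewards of the arms played. The weighted rank function $f_\mu(S)=\max\{\mu(I): I\subseteq S\text{ independent}\}$ is monotone submodular, and the optimal long-run reward is its $\mathrm{AVG}(\mathbf d)$ [PC21].

**Theorem 4.3.** *For $\epsilon,\delta\in(0,\frac12]$, there is an efficient MBB algorithm with the following guarantee. With probability at least $1-\delta$, every set $I_t$ played after the first $O(kr^2\log(k/\delta))$ rounds satisfies*
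$$\mu(I_t)\ge\Big(1-\frac1e-\epsilon\Big)\mathrm{AVG}(\mathbf d)-O\Big(\frac1\epsilon\log\frac1\epsilon\Big).$$

*Proof.* Delete the loops and the arms with $d_i>k$. This lowers $\mathrm{AVG}$ by at most $1$.

Play the remaining arms one at a time with period $k$, for $\lceil\frac{r^2}2\ln\frac{4k}\delta\rceil$ periods. Then wait $k$ rounds, so that no arm is blocked. By Hoeffding's inequality, all empirical means $\hat\mu_i$ are within $1/r$ of $\mu_i$ with probability at least $1-\delta/2$. In that event, $|\hat\mu(I)-\mu(I)|\le1$ for every independent set $I$.

Apply Theorem 1.3 to $f_{\hat\mu}$, which has $v\le1$, with failure probability $\delta/2$. In each round, play an independent subset of $A_t$ of maximum $\hat\mu$-weight. Replacing $\mu$ by $\hat\mu$ costs at most $1$ in the benchmark and at most $1$ in each round. ∎

## Conclusion and Further Directions

Up to an $\epsilon$-fraction and a constant number of elements, the average guarantee of interleaved scheduling can be given to every round. The additive loss can be exchanged for resource augmentation, at an optimal exponential rate.

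Several questions remain open. Remark 3.10 does not apply to submodular functions, and we do not know whether every round can then receive $F(\mathbf d^{-1})-O(v)$. Theorem 3.11 bounds queries, so it does not determine the best constant in Theorem 1.3 under unlimited computation. Finally, the density threshold for Problem 1.2 over all matroids lies between the rank-one value $1.264\ldots$ and $4$. Is rank one the worst case?

## A Preliminaries: Omitted Proofs

*Proof of Lemma 2.1.* Take an optimal $T$-round schedule for the delays $c\,\mathbf d$, and let $S$ be the set used in a uniformly random round. Element $i$ is used at most $T/(cd_i)+1$ times. Set $a=\theta c/(1+c\max_id_i/T)$. Then $a\,\mathbb P(i\in S)\le\theta/d_i$ for all $i$.

Let $h(\tau)=F(\tau\theta\,\mathbf d^{-1})$. Let $R$ be the random set that defines this value, drawn independently of $S$. By monotonicity and submodularity,
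$$h'(\tau)\ge a\,\mathbb E\sum_{i\in S}\big(f(R+i)-f(R)\big)\ge a\,\mathbb E\big[f(R\cup S)-f(R)\big]\ge a\big(\mathbb Ef(S)-h(\tau)\big).$$
Since $h(0)=0$, we obtain $h(1)\ge(1-e^{-a})\,\mathbb Ef(S)$. Now let $T\to\infty$. ∎

*Proof of Lemma 2.2.* The union of a basis of $\mathcal N|S$ and a basis of $\mathcal N/S$ is a basis of $\mathcal N$. The first claim therefore follows from (M1).

For the converse, the inequalities for $\mathcal N/S$ are the inequalities (1) for supersets of $S$. For $S'\subseteq S$, subtract the equality for $S$ from the inequality for $S'$. This gives $\mathbf y(S\setminus S')\ge\sigma(\mathrm{rk}(S)-\mathrm{rk}(S'))$, as required for $\mathcal N|S$. ∎

## B Recurrent Submodular Max-Min: Omitted Proofs

### B.1 Correctness and approximation guarantee

*Proof of Fact 3.5.* Extend the marks of $i$ periodically to all integers. Suppose that cells $n<n'$ of level $\ell_i$ are open and $n'-n<p_i$. The last mark at or before $n'$ has index at most $n'-p_i<n$, so it is also the last mark at or before $n$. Both $n$ and $n'$ are congruent to its index modulo $p_i$, which is a contradiction.

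Each open cell of level $\ell_i$ shrinks to exactly one round. By (2), two uses of $i$ are therefore at least $(p_i-1)w_i+1\ge d_i$ rounds apart. ∎

*Proof of Fact 3.6.* Let $J=\eta^{-2}$. By (2), $Jp_iw_i<P$, so the cells $n-Jp_i,\dots,n$ are distinct and their marks are independent. Using $(1-\eta/p_i)^{p_i}\ge1-\eta$ and $(1-\eta)^J\le e^{-1/\eta}\le\eta$, we get
$$w_ix_i=\sum_{j=1}^J\frac\eta{p_i}\Big(1-\frac\eta{p_i}\Big)^{jp_i}\ge\frac{1-\eta}{p_i}\big(1-(1-\eta)^J\big)\ge\frac{(1-\eta)^2}{p_i}.$$
By (2) again, $x_i\ge\frac{(1-\eta)^2}{(1+2\eta)d_i}\ge\frac{1-4\eta}{d_i}$. ∎

*Proof of Lemma 3.7.* Let $\kappa=\delta/s$. Fix all coordinates but the $i$-th, and let $\psi$ be the resulting function of one variable. We claim that
$$\mathbb E\,e^{-\kappa\psi(Y_i)}\le e^{-\kappa\psi((1-\delta)\mathbb EY_i)}. \tag{3}$$
If $Y_i$ is constant, this follows from monotonicity.

Otherwise, subtract a constant so that $\psi(0)=0$. Then $0\le\kappa\psi(Y_i)\le\delta$. Since $e^{-a}\le1-(1-\delta)a$ for $a\in[0,\delta]$, we have
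$$\mathbb E\,e^{-\kappa\psi(Y_i)}\le\exp\big(-\kappa(1-\delta)\,\mathbb E\psi(Y_i)\big).$$
Convexity and $\psi(0)=0$ give
$$(1-\delta)\,\mathbb E\psi(Y_i)\ge(1-\delta)\,\psi(\mathbb EY_i)\ge\psi\big((1-\delta)\mathbb EY_i\big),$$
which proves (3).

By independence, we may apply (3) to one coordinate after another. This yields $\mathbb E\,e^{-\kappa\Phi(\mathbf Y)}\le e^{-\kappa\Phi((1-\delta)\mathbb E\mathbf Y)}$. Markov's inequality completes the proof. ∎

*Proof of Lemma 3.9.* The algorithm evaluates potentials only at points $\beta_\ell\mathbf y^\ell_t$. For a given $\ell$, each coordinate has at most two possible values. All these points therefore lie in a fixed set of size at most $(L+1)2^k$.

Before running the algorithm, draw independent uniform vectors $U^1,\dots,U^N\in[0,1]^k$. Estimate $G_t(\mathbf z)$ by $\frac1N\sum_n g_t(\{i:U^n_i<z_i\})$, and let $\hat\Phi_t$ be the resulting estimate of $\Phi_t$. Choose $N=\mathrm{poly}(k,K,\log P)$. By Hoeffding's inequality and a union bound, with high probability $|\hat\Phi_t-\Phi_t|\le 1/(2\sqrt k)$ at all relevant points and for all $t$. This error is at most $u_\ell/2$ in every stage, because $2^\ell\le k$.

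Fix such samples. Run the algorithm with $\hat\Phi_t$ in place of $\Phi_t$ and $2u_\ell$ in place of $u_\ell$. Each new bad event depends on the same variables as the original one and implies it. Hence Theorem 2.3 still applies. A round that is not bad in the new sense loses at most $3u_\ell$ in true potential, so the additive term at most triples.

The expected running time is polynomial. Restarting runs that take too long gives the high-probability bound. ∎

### B.2 Hardness of approximation

*Proof of Theorem 3.11.* Fix $d$ such that $n=cd\ge\frac2\delta\ln\frac1\delta$. Take $k=nm$ elements, all of delay $d$, and partition them uniformly at random into sets $X_1,\dots,X_n$ of size $m$.

Let $h(z)=e^{-z}$ on $[0,\delta]$, and continue along the tangent, so that $h(z)=e^{-\delta}(1+\delta-z)$ on $[\delta,1]$. The function $h$ is positive, decreasing, convex and $1$-Lipschitz. It also satisfies $h(z)\le e^{-z}$ and $h(1)\le\delta$. Define
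$$f(S)=\min\Big\{1-\delta,\ 1-\prod_{j=1}^n h\Big(\frac{|S\cap X_j|}m\Big)\Big\},\qquad f_0(S)=\min\big\{1-\delta,\ 1-e^{-|S|/m}\big\}.$$

Write $z_j=|S\cap X_j|/m$. Before truncation, the marginal value of an element of $X_j\setminus S$ is
$$\Big(h(z_j)-h\big(z_j+\tfrac1m\big)\Big)\prod_{j'\ne j}h(z_{j'}).$$
This lies in $[0,1/m]$ and does not increase as $S$ grows. Truncation preserves monotone submodularity, so $f$ is monotone submodular with $v\le1/m$.

Each $X_j$ has the maximum value $1-\delta$, and cycling through these sets is feasible for delay $cd$. Thus $\mathrm{MIN}(c\,\mathbf d)=\mathrm{AVG}(c\,\mathbf d)=1-\delta$.

Now fix a set $S$. If $|S|/m\ge\ln\frac1\delta$, then $f(S)=f_0(S)=1-\delta$. Otherwise, $\mathbb Ez_j\le\delta/2$ for every $j$. By Hoeffding's inequality for sampling without replacement, all $z_j$ are at most $\delta$ except with probability $ne^{-\delta^2m/2}$. When they are, again $f(S)=f_0(S)$.

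Fix the algorithm's coins and run it on $f_0$. By a union bound, with probability $1-o(1)$ the functions $f$ and $f_0$ agree on all its queries and on its first $d$ sets. In that event, it behaves identically on $f$. Its first $d$ sets are disjoint, so one of them has at most $k/d=cm$ elements. That round earns at most $1-e^{-c}$. ∎

## C Matroid Blocking in Every Round: Omitted Proofs

*Proof of Lemma 4.1.* Let $r=\mathrm{rk}(\mathcal A)$. By (M1), there are vectors $\mathbf z_t\le\mathbf y_t$, each equal to $m$ times a convex combination of bases. Their coordinates are at most $1$, and $\mathbf z_t(S)\le m\,\mathrm{rk}(S)$ for all $S$. By (M2), each $\mathbf z_t$ satisfies the rank inequalities of $\mathcal M^m$.

The combined vector $\mathbf z$ on $\mathcal A\times[T]$ therefore satisfies the rank inequalities of the direct sum of $T$ copies of $\mathcal M^m$. It also satisfies those of the partition matroid that allows one pair from each ticket. Its total weight is $Tmr$.

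By (M3), the support of $\mathbf z$ contains a common independent set of size at least $Tmr$. This set has at most $mr$ elements in each round, and hence exactly $mr$. A union of $m$ independent sets that has $mr$ elements is a disjoint union of $m$ bases. ∎

*Proof of Lemma 4.2.* For each $C$, we maintain a partition of $\mathcal A$ into non-empty *pieces*. Each piece carries a minor of $\mathcal M$ and is either *active* or *retired*. Initially, each $C$ has the single active piece $\mathcal A$, which carries $\mathcal M$.

Let $Q$ be the polytope of fractional choices that use only options not yet deleted, and for which $\mathbf y_C(\mathbf z)$ is $\sigma$-spanning on every active piece of every $C$. Initially $Q$ is non-empty. We repeat the following steps.

1. Take a vertex $\mathbf z$ of $Q$, and delete all options of value $0$.
2. While some active piece $E$, carrying $\mathcal N$, has a tight inequality (1) with $\emptyset\ne S\ne E$, split it. The two new active pieces are $S$ and $E\setminus S$, carrying $\mathcal N|S$ and $\mathcal N/S$.
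3. If no piece is active, stop. Otherwise, retire one active piece, chosen as below.

By Lemma 2.2, steps 1 and 2 can only shrink $Q$, and they keep $\mathbf z$ in $Q$. Thus $\mathbf z$ is still a vertex after step 2. At that point, the non-trivial tight constraints are one equation for each decision and at most one inequality for each active piece, namely the one for $S=\emptyset$.

Let $n_q$ be the number of remaining options of decision $q$, and let $N$ be the number of active pieces. A vertex has at least as many non-trivial tight constraints as variables, so
$$\sum_q(n_q-1)\le N. \tag{4}$$
In particular, $\mathbf z$ is integral when we stop.

Suppose $N\ge1$. For an active piece $E$ of $C$, define
$$U(C,E)=\sum_{q:\,n_q\ge2}\ \sum_{o\text{ remaining}}\big\|\mathbf a_{q,o,C}|_E\big\|_1 .$$
The pieces of each $C$ are disjoint. By (4), the sum of $U(C,E)$ over all active pieces is at most $\gamma\sum_{q:n_q\ge2}n_q\le2\gamma N$. We retire a piece with $U(C,E)\le2\gamma$. This only removes constraints, so $Q$ stays non-empty.

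Every later choice $\mathbf z'$ uses only the remaining options. It agrees with $\mathbf z$ on decisions with $n_q=1$, and differs by at most $1$ in every other coordinate. Hence $\mathbf y_C(\mathbf z')$ and $\mathbf y_C(\mathbf z)$ differ on $E$ by at most $2\gamma$ in $\ell_1$-norm.

Consider an inequality (1) of the retired piece, with rank difference $R$. If $R\ge1$, its left side stays at least $\sigma R-2\gamma\ge(\sigma-2\gamma)R$. If $R=0$, it holds by non-negativity. So the vector remains $(\sigma-2\gamma)$-spanning on this piece.

The retired pieces of each $C$ are disjoint and non-empty, so the process terminates. At the end, the choice is integral and each $\mathbf y_C$ is $(\sigma-2\gamma)$-spanning on all its pieces. Undoing the splits with Lemma 2.2 shows that each $\mathbf y_C$ is $(\sigma-2\gamma)$-spanning in $\mathcal M$. ∎
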